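\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathrm{P}}

\begin{document}

\title[High-Dimensional GMM without Index Structure]{High-Dimensional GMM without Index Structure: Minimax Rates and a Smoothness Threshold at 3/2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the generalized method of moments (GMM) when the number of parameters $p$ far exceeds the sample size $n$ and the score is a general nonlinear function of the parameter. Existing primitive conditions for regularized GMM require the parameter to enter through linear indices. We show that, on a bounded $\ell_1$ ball, this requirement can be replaced by entrywise H\"older smoothness of any order $\beta>3/2$. Bounded first and second partial derivatives suffice.

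We then find the worst-case minimax risk over strongly and globally identified models with an $s$-sparse parameter in the unit $\ell_1$ ball, for $p\ge n^2$ and $\log p=o(n)$. For $\beta>3/2$, the risk has the same order as in a linear model, and regularized GMM attains it. For $1\le\beta<3/2$, the risk jumps by a power of $n/\log p$ when $s$ is of order $(n/\log p)^{1/(5-2\beta)}$, and regularized GMM can fail at much smaller $s$. Without sparsity, some Lipschitz scores admit no uniformly consistent estimator. If the population moment has a Lipschitz gradient, however, the sharp sup-norm rate for bounded, possibly discontinuous scores is $(\log p/n)^{1/3}$. The upper bounds come from chaining by random rounding.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask which nonlinear moment condition models can be estimated when parameters outnumber observations. Let $X_1,\dots,X_n$ be a random sample and let $g(x,\theta)\in\RR^m$ be a known score, with $\theta\in\RR^p$. Write
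\[
g(\theta):=\Ep[g(X,\theta)],\qquad \hat g(\theta):=\En[g(X_i,\theta)],
\]
and suppose that $g(\theta_0)=0$. For fixed $p$, identification and mild regularity are enough to estimate $\theta_0$ \cite{H82,PP89}. This is why GMM applies to so many structural models.

Belloni, Chernozhukov, Chetverikov, Hansen, and Kato \cite{BCCHK} treat the case $p\gg n$ with the regularized GMM (RGMM) estimator
\begin{equation}\label{rgmm}
\hat\theta\in\arg\min\{\|\theta\|_1:\ \theta\in\Theta,\ \|\hat g(\theta)\|_\infty\le\lambda\}.
\end{equation}
Their analysis needs $\hat g$ to be close to $g$ uniformly over an $\ell_1$ ball. They verify this when each component of the score is a Lipschitz function of one linear index in $\theta$, and they note that this assumption is strong. It typically fails when a model has to be solved before its score can be evaluated.

\begin{example}[Dynamic Discrete Choice]\label{ex:ddc}
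As in \cite{R87}, an agent in state $\xi$ picks an action $y$ from a finite set and receives $z(\xi,y)'\theta$ plus a logit shock. The discount factor $\varrho\in(0,1)$ and the transition law are known. The choice-specific values solve
\begin{equation}\label{bellman}
Q_\theta(\xi,y)=z(\xi,y)'\theta+\varrho\,\Ep\Big[\log\sum_{y'}e^{Q_\theta(\xi',y')}\ \Big|\ \xi,y\Big],
\end{equation}
and the choice probabilities are $\pi_\theta(y\mid\xi)\propto e^{Q_\theta(\xi,y)}$. Given instruments $f_j$ and actions $y_j$, the scores are
\[
g_j(x,\theta)=f_j(\xi)\big(1\{y=y_j\}-\pi_\theta(y_j\mid\xi)\big),\qquad x=(\xi,y).
\]
Each score depends on the index $z'\theta$ at every state that can be reached from $\xi$, and there may be infinitely many such states. \qed
\end{example}

\subsection{Concentration of Smooth Moments}
The first part of the paper shows that smoothness can replace the index structure. Suppose that each partial derivative of the score is bounded and H\"older continuous of order $\beta-1$ in the $\ell_1$ norm. If $\beta>3/2$, then $\hat g-g$ is of order $\sqrt{\log(pmn)/n}$ uniformly over a bounded $\ell_1$ ball, just as for a linear score. This needs neither convexity nor a bound on the Euclidean norm of the gradient. It yields rates for RGMM in identified smooth models, including those of Example \ref{ex:ddc}.

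\subsection{Limits of Estimation}
The second part shows that the threshold $3/2$ belongs to the statistical problem and not just to the proof. We consider $p\ge n^2$, $\log p=o(n)$, $m=p+1$, and $\|\theta_0\|_1\le1$. The smoothness constants are fixed and large enough, and identification is strong: $\|g(\theta)\|_\infty\ge\|\theta-\theta_0\|_\infty/2$. With no sparsity, the worst-case minimax risk in the sup norm has the following order.

\begin{center}
\begin{tabular}{lll}
Score & Population moment & Risk\\ \hline
smooth of order $\beta\in(3/2,2]$ & no extra smoothness & $(\log p/n)^{1/2}$\\
smooth of order $\beta\in[1,3/2)$ & no extra smoothness & $(\log p/n)^{\beta-1}$\\
bounded, possibly discontinuous & Lipschitz gradient & $(\log p/n)^{1/3}$
\end{tabular}
\end{center}

\medskip\noindent
Theorem \ref{thm:minimax} also covers sparse parameters, all $\ell_q$ losses, and intermediate smoothness of the population moment. For $\beta<3/2$ it reveals a jump. As the sparsity grows by a constant factor around a critical value, the $\ell_1$ risk goes from polynomially small to order one.

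\medskip\noindent{\bf Notation.}
We write $[p]=\{1,\dots,p\}$, $\En$ for the average over $i\in[n]$, and $\|u\|_n^2=\En[u_i^2]$. The vector $1_S$ is the indicator of $S\subset[p]$, $e_k$ is the $k$th unit vector, and $\partial_k=\partial/\partial\theta_k$. The closed $\ell_1$ ball of radius $r$ at the origin is $\BB(r)$, and $\BB_s(r)$ is its subset of vectors with at most $s$ nonzero entries. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The variables $\sigma_i$ are independent random signs. Throughout, $n,p\ge2$ and
\[
\eta:=\sqrt{\log(pmn)/n}\le1.
\]
Constants $c,C>0$ may change between occurrences. They never depend on $n$, $p$, $m$, or $s$, and neither do the constants implicit in $\lesssim$ and $\asymp$.

\section{Concentration of Moments without Index Structure}

\subsection{Chaining by Random Rounding}
The unit $\ell_1$ ball has metric entropy of order $p$ in its own norm, so ordinary chaining is of no use when $p\gg n$. We instead replace a point by a random sparse point. The two are typically far apart, but a smooth function has nearly the same value at both on average.

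For $l\ge0$ and $s\in[p]$, define the grid $\Gamma_{l,s}:=\BB_s(1)\cap2^{-l}\mathbb Z^p$. A grid point is a sum of $2^l$ vectors from $\{0,\pm2^{-l}e_k:k\in[p]\}$. It is also determined by $s$ pairs of a position and a value. Hence
\begin{equation}\label{count}
|\Gamma_{l,s}|\le(2p+1)^{2^l}\wedge(2^{l+2}p)^s .
\end{equation}

Take $\theta\in\Gamma_{l,s}$ with $l\ge1$, and call the coordinate $k$ odd if $2^l\theta_k$ is odd. Pair the odd coordinates in increasing order. To a pair $(k,k')$ attach the direction $\mathrm{sign}(\theta_k)e_k-\mathrm{sign}(\theta_{k'})e_{k'}$. If an odd coordinate $k$ is left over, attach $e_k$ to it. Denote these directions by $w_1,w_2,\dots$, and set
\[
T_l\theta:=\theta+2^{-l}\sum_t\varepsilon_tw_t ,
\]
where the $\varepsilon_t$ are fresh independent random signs. For $\theta\in\Gamma_{\bar l,s}$, define a Markov chain by $V_{\bar l}=\theta$ and $V_{l-1}=T_lV_l$. We write $\Ep_V$ for the expectation over the rounding alone.

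\begin{lemma}[Representation by Rounding]\label{lem:round}
We have $T_l\theta\in\Gamma_{l-1,s}$. Let $\Phi$ be a continuously differentiable map from $\BB(1)$ to a finite-dimensional normed space. Suppose that, for some $\beta\in[1,2]$,
\[
\|\partial_k\Phi(\theta)-\partial_k\Phi(\theta')\|\le H\|\theta-\theta'\|_1^{\beta-1}\quad\text{for all }k,\theta,\theta'.
\]
Then $D_l(\theta):=\Phi(\theta)-\Ep_V[\Phi(T_l\theta)]$ satisfies
\begin{equation}\label{Dbound}
\max_{\theta\in\Gamma_{l,s}}\|D_l(\theta)\|\le4H(s\wedge2^l)2^{-l\beta}.
\end{equation}
Moreover, for $\theta\in\Gamma_{\bar l,s}$ and $0\le l_0\le\bar l$,
\begin{equation}\label{rep}
\Phi(\theta)=\Ep_V[\Phi(V_{l_0})]+\sum_{l=l_0+1}^{\bar l}\Ep_V[D_l(V_l)].
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:round}.}
The directions have disjoint supports contained in the support of $\theta$, and the moves turn every odd coordinate into an even one. A paired move preserves the $\ell_1$ norm. If a coordinate is left over, then $2^l\|\theta\|_1$ is odd, so $\|\theta\|_1\le1-2^{-l}$ and there is room for the last move. Thus $T_l\theta\in\Gamma_{l-1,s}$, and every intermediate point lies in $\BB(1)$.

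If $\vartheta\pm u\in\BB(1)$, then
\begin{align*}
\Big\|\frac{\Phi(\vartheta+u)+\Phi(\vartheta-u)}2-\Phi(\vartheta)\Big\|
&=\frac12\Big\|\int_0^1\sum_ku_k\{\partial_k\Phi(\vartheta+tu)-\partial_k\Phi(\vartheta-tu)\}\,dt\Big\|\\
&\le H\|u\|_1^\beta .
\end{align*}
Make the moves one at a time. Each has $\|u\|_1\le2^{1-l}$, so it changes the mean of $\Phi$ by at most $4H2^{-l\beta}$. There are at most $s\wedge2^l$ moves, which gives \eqref{Dbound}. Identity \eqref{rep} is a telescoping sum. \qed

\medskip
The threshold is now visible. With $d=2^l$, level $l$ of \eqref{rep} is a convex combination of at most $(2p+1)^d$ fixed vectors, each of size about $d^{1-\beta}$. Its contribution to an empirical process is about $d^{3/2-\beta}\eta$. These contributions are summable over dyadic $d$ exactly when $\beta>3/2$. Accordingly, define
\[
\kappa(s):=\begin{cases}1,&3/2<\beta\le2,\\ \log(2n),&\beta=3/2,\\ (s\wedge\eta^{-2})^{3/2-\beta},&1\le\beta<3/2.\end{cases}
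\]

\begin{theorem}[Maximal Inequality for Smooth Maps]\label{thm:max}
Let $\beta\in[1,2]$, and let $\Phi:\BB(r)\to\RR^n$ be continuously differentiable with $\Phi(0)=0$. Suppose that for all $k,\theta,\theta'$,
\[
\|\partial_k\Phi(\theta)\|_n\le L,\qquad\|\partial_k\Phi(\theta)-\partial_k\Phi(\theta')\|_n\le H\|\theta-\theta'\|_1^{\beta-1}.
\]
Then for every $s\in[p]$, with $C$ depending only on $\beta$,
\[
\Ep\sup_{\theta\in\BB_s(r)}\big|\En[\sigma_i\Phi_i(\theta)]\big|\le C\eta\big(Lr+Hr^\beta\kappa(s)\big).
\]
\end{theorem}

The proof uses only $\sqrt{\log(2p)/n}\le\eta\le1$. The choice $s=p$ gives the whole ball.

\subsection{Empirical Moment Concentration}
We combine Theorem \ref{thm:max} with the contraction principle, so that scores with kinks are covered too. Fix $\beta\in[1,2]$, $L>0$, $H\ge0$, and a radius $R>0$. In the next condition, $\theta$ and $\theta'$ range over $\theta_0+\BB(R)$.

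\medskip\noindent{\bf Condition SM$(R)$.}
{\it For each $j\in[m]$ there is a measurable function $h_j(x,\theta)$, continuously differentiable in $\theta$, such that:
\begin{itemize}
\item[(i)] $|g_j(x,\theta)-g_j(x,\theta')|\le|h_j(x,\theta)-h_j(x,\theta')|$;
\item[(ii)] $\Ep[(\partial_kh_j(X,\theta))^2]\le L^2$ for all $j,k,\theta$;
\item[(iii)] with probability at least $1-\delta_n$, simultaneously for all $j,k,\theta,\theta'$,
\begin{gather*}
\En[(\partial_kh_j(X_i,\theta))^2]\le L^2,\\
\En[(\partial_kh_j(X_i,\theta)-\partial_kh_j(X_i,\theta'))^2]\le H^2\|\theta-\theta'\|_1^{2(\beta-1)}.
\end{gather*}
\end{itemize}}

For a smooth score, take $h_j=g_j$. The index models of \cite{BCCHK} are those in which $h_j$ is linear in $\theta$, so that $H=0$. Define
\[
\nu(\theta):=(\hat g-g)(\theta)-(\hat g-g)(\theta_0),\qquad\Lambda(s):=L+HR^{\beta-1}\kappa(s).
\]

\begin{theorem}[Empirical Moment Concentration]\label{thm:emc}
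Assume Condition SM$(R)$ and fix $s\in[p]$. With probability at least $1-4\delta_n-n^{-1}$,
\[
\|\nu(\theta)\|_\infty\le C\eta\Lambda(s)\big(\|\theta-\theta_0\|_1\vee R/n\big)\quad\text{for all }\theta\in\theta_0+\BB_s(R),
\]
where $C$ depends only on $\beta$. In this theorem $\theta_0$ can be any fixed point; it need not solve $g(\theta_0)=0$.
\end{theorem}

\noindent{\bf Example \ref{ex:ddc}} (Continued).
Suppose that $|z_k|\le1$ and $|f_j|\le1$. The right-hand side of \eqref{bellman} is a smooth $\varrho$-contraction on bounded measurable functions. By the implicit function theorem, $Q_\theta$ is smooth in $\theta$. Let $\mathsf M$ and $\mathsf{Cov}$ denote the mean and covariance over next period's action under $\pi_\theta$. Differentiating \eqref{bellman} gives
\begin{align*}
\partial_kQ&=z_k+\varrho\,\Ep[\mathsf M\,\partial_kQ\mid\xi,y],\\
\partial_k\partial_{k'}Q&=\varrho\,\Ep[\mathsf M\,\partial_k\partial_{k'}Q+\mathsf{Cov}(\partial_kQ,\partial_{k'}Q)\mid\xi,y].
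\end{align*}
Hence $|\partial_kQ|\le(1-\varrho)^{-1}$ and $|\partial_k\partial_{k'}Q|\le(1-\varrho)^{-3}$. Take $h_j=\log\pi_\theta(y_j\mid\xi)$. Since the exponential is $1$-Lipschitz on the negative half-line, Condition SM$(R)$ holds for every $R$ with
\[
\beta=2,\qquad L=2(1-\varrho)^{-1},\qquad H=3(1-\varrho)^{-3},\qquad\delta_n=0.
\]
These constants do not depend on the number of parameters, states, or actions. \qed

\section{Estimation with Many Parameters and General Moments}

\subsection{Regularized GMM}
Let $\Theta\ni\theta_0$ be closed, and let
\[
\mathcal R(\theta_0):=\{\theta\in\Theta:\|\theta\|_1\le\|\theta_0\|_1\}.
\]
When \eqref{rgmm} has no solution, $\hat\theta$ is an arbitrary point of $\Theta$.

\medskip\noindent{\bf Condition L.}
{\it We have $\|\hat g(\theta_0)\|_\infty\le\lambda$ with probability at least $1-\alpha$.}

\medskip\noindent{\bf Condition ID.}
{\it For some $s\in[p]$ and $\epsilon^*,\mu_n>0$, all $\theta\in\mathcal R(\theta_0)$, and $q\in\{1,2\}$,}
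\[
\|g(\theta)\|_\infty\ge\epsilon^*\wedge\big(\mu_ns^{-1/q}\|\theta-\theta_0\|_q\big).
\]

Condition L is taken from \cite{BCCHK}. Condition ID follows from their conditions LID(a) and NLID for an $s$-sparse parameter, after halving $\mu_n$.

\begin{theorem}[Rates for RGMM without Index Structure]\label{thm:rgmm}
Assume $\|\theta_0\|_1\le K$ and Conditions L and SM$(2K)$, and put $\Lambda=\Lambda(p)$. There is a constant $C_\beta$ such that, with probability at least $1-\alpha-4\delta_n-n^{-1}$, we have $\hat\theta\in\mathcal R(\theta_0)$ and
\begin{equation}\label{slow}
\|g(\hat\theta)\|_\infty\le\epsilon_n:=2\lambda+2C_\beta K\Lambda\eta .
\end{equation}
If also Condition ID holds, $\epsilon_n<\epsilon^*$, and $2C_\beta s\Lambda\eta\le\mu_n$, then on the same event
\begin{equation}\label{fast}
\|\hat\theta-\theta_0\|_q\le\frac{4s^{1/q}\lambda}{\mu_n}\vee\frac Kn,\qquad q\in\{1,2\}.
\end{equation}
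\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm:rgmm}.}
On the event of Condition L, $\theta_0$ is feasible, so $\hat\theta$ exists and lies in $\mathcal R(\theta_0)\subset\theta_0+\BB(2K)$. Since $g(\hat\theta)=\hat g(\hat\theta)-\hat g(\theta_0)-\nu(\hat\theta)$, Theorem \ref{thm:emc} gives
\[
\|g(\hat\theta)\|_\infty\le2\lambda+C_\beta\Lambda\eta\big(\|\hat\theta-\theta_0\|_1\vee K/n\big).
\]
This proves \eqref{slow}. For \eqref{fast} we may assume $\|\hat\theta-\theta_0\|_1>K/n$. Condition ID with $q=1$ then bounds the last term by $\|g(\hat\theta)\|_\infty/2$. Hence $\|g(\hat\theta)\|_\infty\le4\lambda$, and Condition ID gives \eqref{fast}. \qed

\medskip
Suppose that $\beta>3/2$, that $\lambda\asymp\eta$, and that $K$, $L$, $H$, $1/\mu_n$, and $1/\epsilon^*$ are bounded. Then RGMM has the linear-model rate $s^{1/q}\eta$ as soon as $s\eta$ is small. Bound \eqref{slow} uses no sparsity, so it can be combined with any identification modulus on $\mathcal R(\theta_0)$.

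\subsection{Minimax Rates}\label{sec:minimax}
For $\beta\in[1,2]$, let $\mathcal H_\beta(B)$ be the class of continuously differentiable functions $f:\RR^p\to\RR$ such that, for all $\theta,\theta'$,
\[
|f(0)|\le B,\qquad\|\nabla f(\theta)\|_\infty\le B,\qquad\|\nabla f(\theta)-\nabla f(\theta')\|_\infty\le B\|\theta-\theta'\|_1^{\beta-1}.
\]
Call a score \emph{$\beta$-smooth} if $g_j(x,\cdot)\in\mathcal H_\beta(B)$ for all $j$ and $x$. For $\beta=1$, the only quantitative restriction on the derivatives is a Lipschitz bound.

Taking expectations often adds smoothness, so we give the population moment its own index $\gamma\in[\beta,2]$. Given a score, let $\mathcal P(g)$ be the set of laws under which every $g_j(\cdot)$ lies in $\mathcal H_\gamma(B)$ and some $\theta_0\in\BB_s(1)$ satisfies
\begin{equation}\label{strong}
g(\theta_0)=0,\qquad\|g(\theta)\|_\infty\ge\tfrac12\|\theta-\theta_0\|_\infty\quad\text{for all }\theta\in\RR^p.
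\end{equation}
The smoothness requirement is automatic when $\gamma=\beta$. The worst-case minimax risk is
\[
\mathfrak R_q:=\sup_{g\ \beta\text{-smooth}}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(g)}\Ep_P\|\tilde\theta-\theta_0\|_q .
\]
The first supremum also runs over sample spaces, and the estimator may use the score. For $\beta<3/2$, define
\[
a:=3/2-\beta,\qquad s_*:=\eta^{-1/(1+a)},\qquad d_*:=\eta^{-1/(\gamma-1+a)}.
\]
Note that $s_*\le d_*\le\eta^{-2}$.

\begin{theorem}[Minimax Risk of Nonlinear High-Dimensional GMM]\label{thm:minimax}
Fix $1\le\beta\le\gamma\le2$ and $B\ge B_0$, where $B_0$ is universal. There is $c>0$ such that, whenever $p\ge n^2$, $m=p+1$, $\eta\le c$, $s\in[p]$, and $q\in[1,\infty]$,
\begin{equation}\label{risk}
\mathfrak R_q\asymp\psi\,(s\wedge\psi^{-1})^{1/q}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\beta>3/2$, with $\psi=\eta$;
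\item[(ii)] $\beta<3/2$ and $s\le cs_*$, with $\psi=\eta$;
\item[(iii)] $\beta<3/2$ and $s\ge18s_*$, with $\psi=\eta\,(s\wedge d_*)^a$.
\end{itemize}
All constants depend only on $(\beta,\gamma,B)$. In addition:
\begin{itemize}
\item[(iv)] Case (iii) with $\beta=1$ remains true if the first supremum runs over all measurable, integrable scores whose components are bounded by $2B$ on $\BB(1)$.
\item[(v)] For $\beta=3/2$, the lower bound in \eqref{risk} holds with $\psi=\eta$, and the upper bound holds with $\psi=\eta\log(2n)$.
\end{itemize}
\end{theorem}

In case (i) the rate is attained by RGMM with $\Theta=\BB(1)$ and $\lambda=4B\eta$, which does not use $s$. In cases (ii)--(iv) it is attained by a \emph{rounded GMM} estimator. Put $\bar l=\lceil\log_2(pn)\rceil$. For a level $l\le\bar l$, define
\begin{equation}\label{rounded}
\tilde\theta\in\arg\min_{\theta\in\Gamma_{\bar l,s}}\|\hat g^{(l)}(\theta)\|_\infty,\qquad\hat g^{(l)}(\theta):=\Ep_V[\hat g(V_l)\mid V_{\bar l}=\theta].
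\end{equation}
We take $l=\bar l$ if $s\le d_*$, and $l=\lceil\log_2d_*\rceil$ otherwise. In the latter case the sample moments are evaluated only at points with fewer than $2d_*$ nonzero entries, however dense $\theta_0$ is.

\begin{remark}[A Jump in the Risk]
Let $\beta<3/2$, so that $s_*\asymp(n/\log p)^{1/(5-2\beta)}$. As $s$ moves from $cs_*$ to $18s_*$, the order of $\mathfrak R_\infty$ rises from $\eta$ to $\eta^{1/(1+a)}$. The order of $\mathfrak R_1$ rises from $\eta^{a/(1+a)}$ to one. Thus $\ell_1$-consistency over the class needs $n$ of order $s^{5-2\beta}\log p$. For Lipschitz scores this is $s^3\log p$, whereas $n\gg s^2\log p$ suffices when $\beta>3/2$. Raising $\gamma$ to $2$ does not move the jump. \qed
\end{remark}

\begin{remark}[The Hard Models Are Strongly Identified]
The models in the lower bound for (iii) have Jacobian $(I_p,0)'$ at $\theta_0$ and obey \eqref{strong}. They therefore satisfy LID(a) and NLID of \cite{BCCHK} with $\mu_n=1/2$ and $\epsilon^*=\infty$. The lower bound $\psi$ also holds for estimating one prespecified coordinate. These models are built for the purpose, and a particular nonsmooth model can be much easier. \qed
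\end{remark}

Below the threshold, RGMM is no longer optimal, and we can locate where it breaks down.

\begin{theorem}[Breakdown of RGMM]\label{thm:break}
In the setting of Theorem \ref{thm:minimax}, let $\beta<3/2$, $\Theta=\BB(1)$, and $s^\dagger:=\eta^{-2(\beta-1)}$.
\begin{itemize}
\item[(i)] If $s\le cs^\dagger$ and $\lambda=4B\eta$, then for every $\beta$-smooth score and every $P\in\mathcal P(g)$, we have $\|\hat\theta-\theta_0\|_1\le Cs\eta$ with probability at least $1-2/n$.
\item[(ii)] If $s\ge8s^\dagger$, there are a $\beta$-smooth score and a law $P\in\mathcal P(g)$ with linear population moment such that, with probability at least $1-e^{-n}$,
\[
\|\hat\theta-\theta_0\|_1\ge1/2\quad\text{for all }\lambda\ge\eta^2.
\]
For $\beta=1$, the parameter $\theta_0$ in this example has a single nonzero entry.
\end{itemize}
\end{theorem}

Since $(\beta-1)(5-2\beta)<1$ for $\beta<3/2$, the level $s^\dagger$ is smaller than $s_*$ by a power of $n/\log p$. Between the two levels, the linear-model rate is attainable but RGMM can be inconsistent.

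\subsection{De-Biased RGMM}
Finally, we remove the index structure from the de-biasing step of \cite{BCCHK}. Let $G(\theta)=\partial_{\theta'}g(\theta)$ and $\Omega(\theta)=\Ep[g(X,\theta)g(X,\theta)']$, and write $G$ and $\Omega$ for their values at $\theta_0$. Assuming that the inverses exist, put
\[
U_0=G'\Omega^{-1},\qquad W_0=(U_0G)^{-1}.
\]
Say that a matrix $M$ \emph{identifies} a row vector $u_0$ if
\[
\|u-u_0\|_1\le Bs\|(u-u_0)M\|_\infty\quad\text{whenever }\|u\|_1\le\|u_0\|_1.
\]

\medskip\noindent{\bf Condition D.}
{\it For constants $B,K\ge1$ that do not depend on $n$:
\begin{itemize}
\item[(i)] $\|\theta_0\|_1\le K$, and Condition ID holds with $\epsilon^*\wedge\mu_n\ge1/B$;
\item[(ii)] on $\theta_0+\BB(2K)$, each $g_j(x,\cdot)$ is twice continuously differentiable, and its value and its first and second partial derivatives are bounded by $B$;
\item[(iii)] on the same ball, $\|G(\theta)-G\|_\infty\vee\|\Omega(\theta)-\Omega\|_\infty\le B\|\theta-\theta_0\|_2$;
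\item[(iv)] the rows of $U_0$ and $W_0$ have $\ell_1$ norm at most $K$ and are identified by $\Omega$ and $U_0G$, respectively.
\end{itemize}}

Parts (iii) and (iv) are counterparts of assumptions in \cite{BCCHK}. We use their algorithm with one change. The derivative of the score is only Lipschitz, which is below the threshold, so we estimate $G$ by finite differences. Let $\tau=\sqrt s\,\eta$ and
\[
\hat G_{jk}=\{\hat g_j(\hat\theta+\tau e_k)-\hat g_j(\hat\theta)\}/\tau,\qquad\hat\Omega=\En[g(X_i,\hat\theta)g(X_i,\hat\theta)'].
\]
Let $\hat U$, and then $\hat W$, minimize the $\ell_1$ norm of each row subject to
\[
\|\hat U\hat\Omega-\hat G'\|_\infty\le C_1\tau,\qquad\|\hat W\hat U\hat G-I_p\|_\infty\le C_2\tau .
\]
The de-biased estimator is $\check\theta=\hat\theta-\hat W\hat U\hat g(\hat\theta)$.

\begin{theorem}[Approximate Linearity without Index Structure]\label{thm:debias}
Assume Condition D and $s\eta\to0$. Let $\lambda=4B\eta$, and take $C_1$ and then $C_2$ large enough, depending on $(B,K)$. Put
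\[
Z_i=-W_0U_0g(X_i,\theta_0),\qquad\hat Z_i=-\hat W\hat Ug(X_i,\hat\theta).
\]
Then $\sqrt n(\check\theta-\theta_0)=n^{-1/2}\sum_{i=1}^nZ_i+r_n$, where with probability $1-O(1/n)$,
\[
\|r_n\|_\infty\lesssim\frac{s^{3/2}\log(pmn)}{\sqrt n},\qquad\max_{i\in[n]}\|\hat Z_i-Z_i\|_\infty\lesssim s^{3/2}\eta .
\]
\end{theorem}

The covariance of $Z_i$ is the optimal GMM matrix $(G'\Omega^{-1}G)^{-1}$. If $s^3\log^3(pmn)=o(n)$, the two bounds verify Condition A of \cite{BCCHK}. Their simultaneous confidence intervals and multiple tests then apply to $\check\theta$, under their remaining conditions on the vectors $Z_i$ and on the growth of $p$.

\section{Bibliographical Notes and Open Problems}

The RGMM estimator, the identification conditions, and the de-biasing programs come from \cite{BCCHK}. Linear models with many endogenous regressors are studied in \cite{GR,CK18}, among others. Nonlinear models with a single index are studied in \cite{NSS}.

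The closest work on uniform convergence is van de Geer \cite{vdG13}, who asks whether the $\sqrt{\log p/n}$ bound over $\ell_1$ balls survives in nonlinear models. She proves it for a fixed number of indices. For general Lipschitz losses, her bound involves the condition number of a $p\times p$ Gram matrix and so requires $p\le n$. Theorem \ref{thm:emc} with $m=1$ gives a bound of this type for $p\gg n$ when $\beta>3/2$. Our passage from Theorem \ref{thm:max} to Theorem \ref{thm:emc} follows the standard route laid out in her paper.

Vector contraction \cite{M16} handles several indices, at a cost that in general grows with their number. For $p\gg n$, Mei, Bai, and Montanari \cite{MBM18} obtain uniform convergence of directional gradients under an index condition, and of Hessians over exactly sparse vectors.

On the negative side, Feldman \cite{F16}, building on \cite{SSSS09}, shows that uniform convergence of Lipschitz functions over $\ell_q$ balls can require a sample size linear in the dimension. The use of disjoint bumps with independent random coefficients is taken from these papers, and Theorem \ref{thm:break}(ii) with $\beta=1$ is an adaptation of Feldman's example. He also gives a smooth counterexample on the Euclidean ball. By Theorem \ref{thm:max}, it has no analog on the $\ell_1$ ball with dimension-free constants. Those lower bounds concern uniform convergence and empirical minimizers, whereas Theorem \ref{thm:minimax} concerns all estimators.

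The proof of Theorem \ref{thm:max} combines several older ideas. Random sparsification of a convex combination is Maurey's method \cite{P81}. Rounding one binary digit at a time is used in discrepancy theory \cite{LSV86}, and rounding in pairs is used in \cite{S01}. Bernstein approximation is applied to optimization over the simplex in \cite{KHE08}. Telescoping over dyadic sample sizes, with second-order cancellation, appears in multilevel Monte Carlo \cite{ST21}. We know of no published source for the resulting maximal inequality, the threshold $3/2$, or the rates in Theorem \ref{thm:minimax}(iii)--(iv).

Three questions remain open. First, at $\beta=3/2$ our bounds differ by a factor of up to $\log(2n)$. Second, for discontinuous scores we have not found the risk when $s$ is below $(n/\log p)^{1/3}$. Third, \eqref{rgmm} and \eqref{rounded} are global optimization problems, and we make no claim that they can be solved in polynomial time.

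\appendix

\section{Fundamental Tools}

Besides the inequalities of Hoeffding and Fano, we use the following facts. For a bounded set $A\subset\RR^n$, put
\[
S(A)=\sup_{u\in A}|\En[\sigma_iu_i]|,\qquad\mathrm{rad}(A)=\sup_{u\in A}\|u\|_n.
\]

\begin{lemma}[Rademacher Averages]\label{lem:rad}
\leavevmode
\begin{itemize}
\item[(a)] If $A$ is finite, then $\Ep S(A)\le\mathrm{rad}(A)\big(1\wedge\sqrt{2\log(2|A|)/n}\big)$.
\item[(b)] Let $\phi_i:\RR\to\RR$ be $1$-Lipschitz with $\phi_i(0)=0$, and let $A'=\{(\phi_i(u_i))_{i\in[n]}:u\in A\}$. Then $\Ep S(A')\le2\Ep S(A)$.
\item[(c)] For $t>0$, $\Pr(S(A)>2\Ep S(A)+t)\le4\exp\{-nt^2/(8\,\mathrm{rad}(A)^2)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) combines the Cauchy--Schwarz inequality with the sub-Gaussian maximal inequality. Parts (b) and (c) are Theorems 4.12 and 4.7 of \cite{LT91}. In (c), the median has been bounded by twice the mean.
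\end{proof}

\begin{lemma}[Symmetrization]\label{lem:sym}
If $\Ep[f^2(X)]\le L^2$ for all $f\in\mathcal F$ and $t\ge3L/\sqrt n$, then
\[
\Pr\Big(\sup_{f\in\mathcal F}|\En f(X_i)-\Ep f(X)|>t\Big)\le4\Pr\Big(\sup_{f\in\mathcal F}|\En[\sigma_if(X_i)]|>t/4\Big).
\]
\end{lemma}

\begin{proof}
Combine Lemma 2.3.7 of \cite{VW96} with Chebyshev's inequality.
\end{proof}

\section{Proofs for Section 2}

\noindent{\bf Proof of Theorem \ref{thm:max}.}
Rescaling replaces $(L,H)$ by $(Lr,Hr^\beta)$, so assume $r=1$. The union of the grids $\Gamma_{\bar l,s}$ is dense in $\BB_s(1)$. Hence \eqref{rep} with $l_0=0$ gives
\[
\Ep S(\Phi(\BB_s(1)))\le\Ep S(\Phi(\Gamma_{0,s}))+\sum_{l\ge1}E_l,\qquad E_l:=\Ep S(D_l(\Gamma_{l,s})).
\]
The first term is at most $CL\eta$ by Lemma \ref{lem:rad}(a). Write $d=2^l$. The same lemma, with \eqref{count} and \eqref{Dbound}, gives
\begin{align}
E_l&\le CHd^{1-\beta}(1\wedge\eta\sqrt d)&&\text{for all }d,\label{E1}\\
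E_l&\le CHs^{3/2}d^{-\beta}\eta\sqrt{\log(ed/s)}&&\text{for }d>s.\label{E2}
\end{align}
For \eqref{E2} we used $\log(4pd)\le C\log(2p)\log(ed/s)$, which holds because $s\le p$. It remains to sum over dyadic $d$.

If $\beta>3/2$, then \eqref{E1} sums to at most $CH\eta$.

If $\beta=3/2$, each level with $d\le\eta^{-2}$ contributes at most $CH\eta$. There are at most $\log_2n$ such levels, since $\eta^{-2}\le n$. The remaining levels contribute at most $CH\eta$ in total.

If $\beta<3/2$ and $s\le\eta^{-2}$, use \eqref{E1} for $d\le s$ and \eqref{E2} for $d>s$. Both sums are at most $CH\eta s^{3/2-\beta}$.

If $1<\beta<3/2$ and $s>\eta^{-2}$, split the sum of \eqref{E1} at $d=\eta^{-2}$. Both parts are geometric, and each is at most $CH\eta^{2(\beta-1)}=CH\eta\kappa(s)$.

Finally, let $\beta=1$ and $s>\eta^{-2}$, so that $\eta\kappa(s)=1$. Here we argue directly. We have $\|\Phi(\theta)-\sum_k\theta_k\partial_k\Phi(0)\|_n\le H$, and the linear part contributes at most $CL\eta$ by Lemma \ref{lem:rad}(a). \qed

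\medskip\noindent{\bf Proof of Theorem \ref{thm:emc}.}
Let $r$ range over the radii $R2^{-l}$ with $0\le l\le\lceil\log_2n\rceil$. There are at most $2n$ of them. Define
\[
\mathcal F_{j,r}=\big\{(g_j(\cdot,\theta)-g_j(\cdot,\theta_0))/r:\ \theta\in\theta_0+\BB_s(r)\big\},\qquad\mathcal F=\bigcup_{j,r}\mathcal F_{j,r}.
\]
By SM(i), SM(ii), and Minkowski's inequality, $\Ep f^2\le L^2$ for all $f\in\mathcal F$.

Fix a sample in the event of SM(iii), and let $A_{j,r}\subset\RR^n$ be the set of vectors $(f(X_i))_{i\in[n]}$ with $f\in\mathcal F_{j,r}$. Then $\mathrm{rad}(A_{j,r})\le L$. By SM(i), the difference $g_j(X_i,\theta)-g_j(X_i,\theta_0)$ is a $1$-Lipschitz function of $h_j(X_i,\theta)-h_j(X_i,\theta_0)$. This function vanishes at zero and extends to $\RR$. Lemma \ref{lem:rad}(b) and Theorem \ref{thm:max} therefore give
\[
\Ep_\sigma S(A_{j,r})\le C\eta\Lambda(s).
\]
By Lemma \ref{lem:rad}(c) with $t=8L\eta$, we have $S(A_{j,r})\le C\eta\Lambda(s)$ outside an event of conditional probability $4(pmn)^{-8}$.

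A union bound over $(j,r)$ and Lemma \ref{lem:sym} now show that
\[
\sup_{f\in\mathcal F}|\En f-\Ep f|\le C\eta\Lambda(s),
\]
except with probability $4\delta_n+32mn(pmn)^{-8}\le4\delta_n+n^{-1}$. Given $\theta$, use the smallest listed radius $r\ge\|\theta-\theta_0\|_1$. It satisfies $r\le2(\|\theta-\theta_0\|_1\vee R/n)$. \qed

\section{Proofs for Section 3}

In the first two proofs, $\eta\le c$ and $p\ge n^2$ force $p$ to exceed any given constant once $c$ is small. Lemmas \ref{lem:pack} and \ref{lem:bump} of Appendix \ref{app:tech} therefore apply. We set $B_0=1+4C_0$, with $C_0$ from Lemma \ref{lem:bump}.

\medskip\noindent{\bf Proof of Theorem \ref{thm:minimax}.}
Steps 1--3 prove the upper bounds, and Steps 4--6 prove the lower bounds.

\medskip{\bf Step 1} (Upper bounds in (i) and (v)).
Let $\Delta$ be the error of either estimator. Always $\|\Delta\|_1\le2$. For \eqref{rounded}, sparsity gives $\|\Delta\|_1\le2s\|\Delta\|_\infty$. For RGMM the same holds when $\theta_0$ is feasible, because $\|\hat\theta\|_1\le\|\theta_0\|_1$ puts at least half of the $\ell_1$ mass of $\Delta$ on the support of $\theta_0$. Also,
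\[
\|\Delta\|_q\le\|\Delta\|_\infty^{1-1/q}\|\Delta\|_1^{1/q}.
\]
It therefore suffices to prove that $\|\Delta\|_\infty\lesssim\psi$ with probability $1-O(1/n)$. The exceptional event adds only $O(1/n)$ to the risk, and $1/n\le\eta$.

A $\beta$-smooth score is bounded by $2B$ on $\BB(1)$. By Hoeffding's inequality, $\|\hat g(\theta_0)\|_\infty\le4B\eta$ with probability at least $1-1/n$. Condition SM holds for every center and radius, with $h_j=g_j$, $L=H=B$, and $\delta_n=0$. Now \eqref{slow} and \eqref{strong} give $\|\hat\theta-\theta_0\|_\infty\lesssim\eta\kappa(p)$, as required.

\medskip{\bf Step 2} (Upper bound in (ii)).
Round the coordinates of $\theta_0$ toward zero to obtain $\bar\theta_0\in\Gamma_{\bar l,s}$ with $\|\bar\theta_0-\theta_0\|_1\le1/n$. In this case $l=\bar l$, so on the event of Step 1,
\[
\|\hat g(\tilde\theta)\|_\infty\le\|\hat g(\bar\theta_0)\|_\infty\le4B\eta+B/n.
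\]
Apply Theorem \ref{thm:emc} with $R=2$ and sparsity $2s\wedge p$. Together with \eqref{strong}, it gives
\[
\|\Delta\|_\infty\le2\|g(\tilde\theta)\|_\infty\lesssim\eta+\eta s^a(\|\Delta\|_1\vee n^{-1})\lesssim\eta+\eta s^{1+a}\|\Delta\|_\infty .
\]
Since $\eta s^{1+a}=(s/s_*)^{1+a}\le c$, the last term can be absorbed when $c$ is small.

\medskip{\bf Step 3} (Upper bounds in (iii) and (iv)).
Points of $\Gamma_{l,s}$ have at most $s\wedge2^l$ nonzero entries. With probability $1-O(1/n)$,
\begin{equation}\label{gridbound}
\max_{\theta\in\Gamma_{l,s}}\|\hat g(\theta)-g(\theta)\|_\infty\lesssim\eta(s\wedge2^l)^a\lesssim\psi .
\end{equation}
For $\beta$-smooth scores, this follows from Theorem \ref{thm:emc} centered at zero and Hoeffding's inequality at zero. For bounded scores, where $a=1/2$, it follows from Hoeffding's inequality and a union bound. Indeed, \eqref{count} gives $\log|\Gamma_{l,s}|\lesssim(s\wedge2^l)\log p$ for $l\le\bar l$.

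Next consider the bias $g(\theta)-\Ep_V[g(V_l)]$ at $\theta\in\Gamma_{\bar l,s}$. It vanishes if $s\le d_*$. If $s>d_*$ and $\gamma=1$, then $\psi=1$ and the upper bound is trivial. If $s>d_*$ and $\gamma>1$, apply Lemma \ref{lem:round} to each population moment. The bias is then at most
\[
\sum_{l'>l}4B2^{l'(1-\gamma)}\lesssim d_*^{1-\gamma}=\eta d_*^a=\psi .
\]
With \eqref{gridbound}, this gives $\max_{\theta\in\Gamma_{\bar l,s}}\|\hat g^{(l)}(\theta)-g(\theta)\|_\infty\le C\psi$. Comparing $\tilde\theta$ with $\bar\theta_0$ in \eqref{rounded}, we obtain $\|g(\tilde\theta)\|_\infty\le B/n+2C\psi$. Now \eqref{strong} gives $\|\Delta\|_\infty\lesssim\psi$.

\medskip{\bf Step 4} (Lower bounds in (i), (ii), and (v)).
Take $g_j(x,\theta)=\theta_j-x_j$ for $j\le p$ and $g_{p+1}=0$, with $x\in\{-1,1\}^p$. Apply Lemma \ref{lem:pack} with $d=\lfloor s\wedge\eta^{-1}\rfloor$. Let $P_v$ have independent coordinates and mean $(\eta/10)1_{S_v}$.

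These laws belong to $\mathcal P(g)$, and their parameters are at least $\eta d^{1/q}/10$ apart in $\ell_q$. The Kullback--Leibler divergence of $P_v^n$ from the uniform law is at most $nd\eta^2/100\le(\log N)/4$. By Fano's inequality, every test among the $N$ laws has average error at least $1/2$. Hence $\mathfrak R_q\gtrsim\eta d^{1/q}$.

\medskip{\bf Step 5} (The hard models for (iii) and (iv)).
Since $1$-smooth scores are bounded by $2B$ on $\BB(1)$, it suffices to treat (iii). Set
\[
d=\lfloor(s/2)\wedge9d_*\rfloor,\qquad\omega=\frac{\eta\sqrt d}8,\qquad\epsilon=\frac{\omega d^{1-\beta}}2=\frac{\eta d^a}{16},\qquad t=\Big\lfloor\frac1{2\epsilon}\Big\rfloor .
\]
We have $8s_*\le d\le9d_*\le9\eta^{-2}\le n$. It follows that $\omega\le3/8$, $\epsilon\asymp\psi$, and
\begin{equation}\label{eps}
\frac1{2d}\le\epsilon\le d^{1-\beta}\wedge2d^{1-\gamma},\qquad\frac1{4\epsilon}\le t\le d .
\end{equation}
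Here we used $d\epsilon=(d/s_*)^{1+a}/16\ge1/2$ and $d^{\gamma-1}\epsilon=(d/d_*)^{\gamma-1+a}/16\le27/16$.

Take $J$, $N$, $u_v$, and $b_v^\pm$ from Lemmas \ref{lem:pack} and \ref{lem:bump}. Fix a set $I$ of $t$ coordinates outside $J$. Let $\zeta_v=1$ for half of the indices $v\in[N]$ and $\zeta_v=-1$ for the others. Define
\[
\theta^v=u_v+\zeta_v\epsilon1_I .
\]
By \eqref{eps}, $\theta^v\in\BB_s(1)$ and $\|\theta^v\|_\infty\le\epsilon$. For $x\in\{-1,1\}^N$, define the score
\begin{align*}
g_j(x,\theta)&=\theta_j-\sum_{w\in[N]}\theta^w_jb_w^+(\theta),\qquad j\in[p],\\
g_{p+1}(x,\theta)&=2\epsilon-d^{1-\beta}\sum_{w\in[N]}x_wb_w^-(\theta).
\end{align*}
The first $p$ moments vanish at every $\theta^w$, and only the last one tells these points apart. Under $P_v$, let the coordinates of $X$ be independent with $\Ep X_w=\omega1\{w=v\}$. The last population moment is then
\[
g_{p+1}(\theta)=2\epsilon(1-b_v^-(\theta)).
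\]
By \eqref{eps} and Lemma \ref{lem:bump}(b), the score is $\beta$-smooth and all population moments lie in $\mathcal H_\gamma(B)$.

We now verify \eqref{strong} under $P_v$ with $\theta_0=\theta^v$. If $b_v^-(\theta)>0$, then $b_v^+(\theta)=1$ and the other $b_w^+$ vanish at $\theta$. So $g_j(\theta)=\theta_j-\theta^v_j$ for $j\le p$, and the inequality in \eqref{strong} holds. Since $b_v^-=1$ near $\theta^v$, we also get $g(\theta^v)=0$ and $G=(I_p,0)'$.

If $b_v^-(\theta)=0$, then $g_{p+1}(\theta)=2\epsilon$, while $|g_j(\theta)-(\theta_j-\theta_j^v)|\le2\epsilon$ for $j\le p$. Therefore
\[
\|g(\theta)\|_\infty\ge2\epsilon\vee\big(\|\theta-\theta^v\|_\infty-2\epsilon\big)\ge\tfrac12\|\theta-\theta^v\|_\infty .
\]
Thus $P_v\in\mathcal P(g)$ for every $v$.

\medskip{\bf Step 6} (The sign $\zeta_v$ cannot be learned).
Let $P_0$ be the uniform law. Under $P_0^n$, the likelihood ratios $\prod_{i\in[n]}(1+\omega X_{iv})$ are independent across $v$ and have mean one. Their second moments equal
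\[
(1+\omega^2)^n\le\exp(nd\eta^2/64)\le\sqrt N.
\]
Let $\bar P_\pm$ be the average of $P_v^n$ over the $N/2$ indices with $\zeta_v=\pm1$. Then $\chi^2(\bar P_\pm\,\|\,P_0^n)\le2/\sqrt N$. The total variation distance between $\bar P_+$ and $\bar P_-$ is therefore at most $(2/\sqrt N)^{1/2}\le1/2$.

Take any estimator $\tilde\theta$, and let $\tilde\theta_I$ be its restriction to $I$. We have
\[
\|\tilde\theta_I-\epsilon1_I\|_q+\|\tilde\theta_I+\epsilon1_I\|_q\ge2\epsilon t^{1/q}.
\]
Integrating against $\bar P_+\wedge\bar P_-$, which has mass at least $1/2$, gives
\[
\max_{v\in[N]}\Ep_{P_v}\|\tilde\theta-\theta^v\|_q\ge\tfrac12\epsilon t^{1/q}\gtrsim\psi^{1-1/q}\ge\psi(s\wedge\psi^{-1})^{1/q}.
\]
The same argument applied to one coordinate of $I$ gives the lower bound $\epsilon/2$ for that coordinate. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:break}.}
(i) By Step 1 above, \eqref{strong} implies Condition ID with $\epsilon^*=\infty$ and $\mu_n=1/4$. Also $\Lambda(p)\eta\lesssim1/s^\dagger$. The claim follows from \eqref{fast}.

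(ii) Apply Lemmas \ref{lem:pack} and \ref{lem:bump} with $d=\lceil48\eta^{-2}\rceil\le n$, so that $\log N\ge2n$. Let $t=\lceil d^{\beta-1}\rceil\le8s^\dagger$, let $I$ be a set of $t$ coordinates outside $J$, and put $\theta_0=t^{-1}1_I$. Let $X$ be uniform on $\{-1,1\}^N$, and define $g_{p+1}=0$ and
\[
g_j(x,\theta)=\theta_j-\theta_{0j}+\theta_{0j}\sum_{v\in[N]}x_vb_v^+(\theta),\qquad j\in[p].
\]
This score is $\beta$-smooth because $1/t\le d^{1-\beta}$. Its population moments are $g_j(\theta)=\theta_j-\theta_{0j}$ for $j\le p$.

With probability $1-(1-2^{-n})^N\ge1-e^{-n}$, some $v$ has $X_{iv}=1$ for all $i$. For this $v$,
\[
\|\hat g(u_v)\|_\infty=\|u_v\|_\infty=1/(2d)\le\eta^2.
\]
So $u_v$ is feasible for every $\lambda\ge\eta^2$, and $\|\hat\theta\|_1\le\|u_v\|_1=1/2$. Since $\|\theta_0\|_1=1$, the claim follows. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:debias}.}
All statements hold for large $n$ with probability $1-O(1/n)$. Put $\Delta=\hat\theta-\theta_0$. Hoeffding's inequality and Theorems \ref{thm:emc} and \ref{thm:rgmm} give
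\begin{equation}\label{prelim}
\|\hat g(\theta_0)\|_\infty\lesssim\eta,\quad\|\Delta\|_1\lesssim s\eta,\quad\|\Delta\|_2\lesssim\tau,\quad\|\nu(\hat\theta)\|_\infty\lesssim s\eta^2 .
\end{equation}

{\bf Step 1} (Estimation of $\Omega$ and $G$).
The $m^2$ products $g_jg_{j'}$ have bounded first and second partial derivatives. Theorem \ref{thm:emc} and Hoeffding's inequality give $\|\hat\Omega-\Omega(\hat\theta)\|_\infty\lesssim\eta$. By D(iii), $\|\hat\Omega-\Omega\|_\infty\lesssim\tau$.

Next, take a nonrandom radius $R=Cs\eta$ that exceeds $\|\Delta\|_1+\tau$. The functions
\[
g_j(x,\theta)-\nabla g_j(x,\theta_0)'(\theta-\theta_0)
\]
satisfy SM$(R)$ with $\beta=2$, $L=BR$, and $H=B$. Theorem \ref{thm:emc} then shows that
\[
\sup_{\theta\in\theta_0+\BB(R)}\|\nu(\theta)-\Xi(\theta-\theta_0)\|_\infty\lesssim\eta R^2,\qquad\Xi:=\En[\partial_{\theta'}g(X_i,\theta_0)]-G.
\]
Also $\|\Xi\|_\infty\lesssim\eta$ by Hoeffding's inequality. By D(iii), the finite difference of the population moment is within $B(\|\Delta\|_2+\tau)$ of $G$. Therefore
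\[
\|\hat G-G\|_\infty\lesssim\tau+\eta+\eta R^2/\tau\lesssim\tau(1+s\eta)\lesssim\tau .
\]

{\bf Step 2} (Estimation of $U_0$ and $W_0$).
This step follows \cite{BCCHK}. Let $\|\cdot\|_{\rm row}$ be the largest $\ell_1$ norm of a row. By Step 1, $U_0$ is feasible for large $C_1$. So each row of $\hat U$ has $\ell_1$ norm at most that of the same row of $U_0$. The identity
\[
(\hat U-U_0)\Omega=\hat U(\Omega-\hat\Omega)+(\hat U\hat\Omega-\hat G')+(\hat G-G)'
\]
gives $\|(\hat U-U_0)\Omega\|_\infty\lesssim\tau$. By D(iv), $\|\hat U-U_0\|_{\rm row}\lesssim s\tau$.

Since $G=\Omega U_0'$, we have
\[
\hat U\hat G-U_0G=\hat U(\hat G-G)+(\hat U-U_0)\Omega U_0',
\]
and so $\|\hat U\hat G-U_0G\|_\infty\lesssim\tau$. Hence $W_0$ is feasible for large $C_2$. The identity
\[
(\hat W-W_0)U_0G=\hat W(U_0G-\hat U\hat G)+(\hat W\hat U\hat G-I_p)
\]
and D(iv) then give $\|\hat W-W_0\|_{\rm row}\lesssim s\tau$. With $\hat A=\hat W\hat U$ and $A_0=W_0U_0$, we conclude that
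\begin{equation}\label{Abounds}
\|\hat A\|_{\rm row}\le K^2,\qquad\|\hat A-A_0\|_{\rm row}\lesssim s\tau,\qquad\|I_p-\hat AG\|_\infty\lesssim\tau .
\end{equation}

{\bf Step 3} (Linearization).
Since $\hat g(\hat\theta)=\hat g(\theta_0)+g(\hat\theta)+\nu(\hat\theta)$,
\[
\frac{r_n}{\sqrt n}=(I_p-\hat AG)\Delta-(\hat A-A_0)\hat g(\theta_0)-\hat A\{g(\hat\theta)-G\Delta\}-\hat A\nu(\hat\theta).
\]
By D(iii), $\|g(\hat\theta)-G\Delta\|_\infty\le B\|\Delta\|_2\|\Delta\|_1$. By \eqref{prelim} and \eqref{Abounds}, each of the four terms has sup norm $\lesssim s\tau\eta=s^{3/2}\eta^2$. Finally,
\[
\|\hat Z_i-Z_i\|_\infty\le B\|\hat A-A_0\|_{\rm row}+K^2B\|\Delta\|_1\lesssim s\tau=s^{3/2}\eta .
\]
This proves both bounds. \qed

\section{Technical Lemmas}\label{app:tech}

In this appendix $p\ge n^2$, $m=p+1$, and $p$ exceeds a universal constant. In particular, $n\eta^2\le3\log p$.

\begin{lemma}[Packing]\label{lem:pack}
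Let $d\in[n]$. There are a set $J\subset[p]$ with $|J|\le p/2$, an even number $N$, and subsets $S_1,\dots,S_N$ of $J$ of size $d$ such that
\[
|S_v\triangle S_w|\ge d\quad(v\ne w),\qquad\log N\ge\frac{d\log p}8\ge\frac{nd\eta^2}{24}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:pack}.}
We use the Gilbert--Varshamov argument. Let $J$ consist of $d$ blocks of size $M=\lfloor p/(2d)\rfloor\ge\sqrt p/4$. A word in $[M]^d$ picks one coordinate from each block. At most $2^dM^{d/2}$ words lie at Hamming distance less than $d/2$ from a given word. Greedy selection thus yields at least $(M/4)^{d/2}\ge2p^{d/8}$ words at pairwise distance at least $d/2$. Discard one if their number is odd. \qed

\begin{lemma}[Disjoint Smooth Bumps]\label{lem:bump}
In the setting of Lemma \ref{lem:pack}, put $u_v=(2d)^{-1}1_{S_v}$. There are smooth functions $b_v^+,b_v^-:\RR^p\to[0,1]$, depending only on the coordinates in $J$, with the following properties.
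\begin{itemize}
\item[(a)] The $b_v^+$ have disjoint closed supports, $b_v^+=1$ wherever $b_v^->0$, and $b_v^-=1$ near $u_v$.
\item[(b)] Let $f=\sum_vc_vb_v^+$ or $f=\sum_vc_vb_v^-$, where $|c_v|\le1$. Then $d^{1-\beta}f\in\mathcal H_\beta(C_0)$ for every $\beta\in[1,2]$, with a universal constant $C_0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:bump}.}
Let $\rho(y)=\sqrt{1+y^2}-1$. This function is even and convex, with $|\rho'|\le1$ and $|\rho''|\le1$. Define
\[
\phi_v(\theta)=\frac1d\sum_{k\in J}\rho\big(d(\theta_k-u_{vk})\big).
\]
Then $|\partial_k\phi_v|\le1$ and $|\partial_k\partial_{k'}\phi_v|\le d$. For $k\in S_v\triangle S_w$, the arguments of $\rho$ in $\phi_v$ and $\phi_w$ differ by $1/2$. By convexity, for $v\ne w$,
\[
\phi_v+\phi_w\ge2\rho(1/4)>0.06\quad\text{everywhere}.
\]
Fix a smooth $\chi:\RR\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $b_v^+=\chi(100\phi_v)$ and $b_v^-=\chi(200\phi_v)$. These functions satisfy (a).

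Near any point, at most one term of $f$ is nonzero. Hence $|f|\le1$, $|\partial_kf|\le C$, and $|\partial_k\partial_{k'}f|\le Cd$. It follows that
\[
\|\nabla f(\theta)-\nabla f(\theta')\|_\infty\le2C\big(1\wedge d\|\theta-\theta'\|_1\big)\le2C\big(d\|\theta-\theta'\|_1\big)^{\beta-1},
\]
which gives (b). \qed

\end{document}
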